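# SHARP REMAINDER BOUNDS IN THE SANOV PROBLEM FOR EMPIRICAL DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

The accuracy of the Kullback-Leibler approximation to large deviation probabilities is studied for the empirical distribution function (df) of $n$ iid real observations. Upper and lower bounds are proved for every $n$ and every set of df's, at the cost of a small enlargement of the set in Kuiper's metric. If a functional has Lipschitz constant $L$ in this metric and its rate function $I$ is differentiable at $a$, the error in the logarithm of the tail probability at $a$ lies asymptotically between $-\frac32(\pi\lambda)^{2/3}n^{1/3}$ and $\frac32(\kappa\lambda)^{2/3}n^{1/3}$. Here $\lambda=LI'(a)$ and $\kappa\tanh(\kappa/2)=2$. For a continuous underlying df, neither constant can be improved over this class of functionals. For a symmetric U-shaped weight $\psi$, the approximation to exponential moments holds for all functionals that are 1-Lipschitz in the weighted sup norm if and only if $e^\psi$ is integrable. Applications to tests of fit and to linear combinations of order statistics are given.

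*AMS subject classifications.* Primary 60F10; secondary 60E15, 62G20, 62G30.

*Key words and phrases.* Sanov problem, remainder term, Kuiper metric, taut string, weighted empirical process, Bahadur efficiency, minimax regret.

## 1. Introduction and summary

Let $\hat F_n$ be the empirical df of independent observations $X_1,\dots,X_n$ from a df $F$. The Kullback-Leibler number $K(G,F)$ equals $\int\log(dG/dF)\,dG$ if $G\ll F$ and is infinite otherwise. Its infimum over $G\in\Omega$ is written $K(\Omega,F)$. For a real functional $T$ of df's put

$$\Omega_a=\{G:T(G)\ge a\},\qquad I(a)=K(\Omega_a,F),$$

and, when $I(a)<\infty$, define the *remainder* $r_n(a)$ by

$$\log P(T(\hat F_n)\ge a)=-nI(a)+r_n(a).\tag{1.1}$$

The problem of Sanov (1957) is to show that $r_n(a)=o(n)$. Borovkov (1967) and Hoadley (1967) did so under sup norm continuity assumptions on $T$, which Groeneboom, Oosterhoff and Ruymgaart (1979) weakened. Groeneboom and Shorack (1981), cited below as GS, reached functionals that are sensitive to the tails by means of the weight

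$$\psi_2(t)=-\log[t(1-t)].$$

For a multinomial sample with a fixed number of cells much more is known. Sanov's formula is correct at every sample size up to a power of $n$, and the optimality theory of Hoeffding (1965) rests on this fact. We prove a counterpart for arbitrary df's and determine how large the remainder can be.

We use *Kuiper's metric*

$$d(G,H)=\sup_x[G(x)-H(x)]+\sup_x[H(x)-G(x)],$$

which lies between the sup norm distance and twice that distance. Let $\Omega^\delta$ be the set of $G$ with $d(G,H)\le\delta$ for some $H\in\Omega$, and let

$$S_n(\delta)=n\inf\{K(G,F):d(G,\hat F_n)\le\delta\}.\tag{1.2}$$

Define the positive constants $z$ and $\kappa$ by

$$z\tanh z=1,\qquad \kappa=2z=2.39935\ldots.\tag{1.3}$$

Where measurability is in doubt, upper bounds refer to outer and lower bounds to inner probabilities and expectations.

**THEOREM 1.** *Let $F$ be any df, $n\ge1$, $0<\epsilon\le2n^{-1/2}$ and $\delta=\epsilon+4/n$. Then*

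$$E\exp S_n(\delta)\le\exp\{\kappa^2/(2n\epsilon^2)\},\tag{1.4}$$

*and for every set $\Omega$ of df's*

$$P(\hat F_n\in\Omega)\le\exp\Big\{-nK(\Omega^\delta,F)+\frac{\kappa^2}{2n\epsilon^2}\Big\},\tag{1.5}$$

$$P(\hat F_n\in\Omega^\delta)\ge\exp\Big\{-nK(\Omega,F)-\frac{\pi^2}{2n\epsilon^2}\Big\}.\tag{1.6}$$

At $\epsilon=2n^{-1/2}$ the factors lost in (1.5) and (1.6) are less than $2.06$ and $3.44$. Thus, once a set is enlarged on the scale of ordinary sampling error, Sanov's bounds hold up to absolute constants.

**THEOREM 2.** (i) *Let $F$ be any df, and suppose that $|T(G)-T(H)|\le L\,d(G,H)$ for all $G,H$. Suppose that $I$ is finite near $a$ and differentiable at $a$, and put $\lambda=LI'(a)$. Then*

$$-\tfrac32(\pi\lambda)^{2/3}\le\liminf n^{-1/3}r_n(a)\le\limsup n^{-1/3}r_n(a)\le\tfrac32(\kappa\lambda)^{2/3}.\tag{1.7}$$

(ii) *Let $F$ be continuous and $\lambda,\gamma>0$. There exist $a_0>0$ and functionals $T^+$ and $T^-$, not depending on $n$, such that both have Lipschitz constant $\lambda$, both have $I(a)=a$ on $(0,a_0)$, and for every $a\in(0,a_0)$*

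$$\liminf n^{-1/3}r_n(a)\ge\tfrac32(\kappa\lambda)^{2/3}-\gamma\quad\text{for }T^+,\tag{1.8}$$

$$\limsup n^{-1/3}r_n(a)\le-\tfrac32(\pi\lambda)^{2/3}+\gamma\quad\text{for }T^-.\tag{1.9}$$

**REMARK 1.** Since $I$ is monotone, (i) applies at almost every $a$ with $I(a)<\infty$. Part (i) is deduced from Theorem 1. Hence (ii) shows that, for continuous $F$, neither $\kappa$ nor $\pi$ can be lowered in Theorem 1, even if a power of $n$ is allowed as an extra factor.

**REMARK 2.** For convex sets, under a closure condition, the upper bound needs no remainder (Csiszár (1984); see also Balsubramani (2020)). For smooth nondegenerate functionals, exponential moments are known up to a factor $1+o(1)$ (Bolthausen (1986)). For general sets the standard finite sample bounds use partitions or coverings, as in Exercise 6.2.19 of Dembo and Zeitouni (1998). A partition of resolution $n^{-1/2}$ loses a factor $\exp(cn^{1/2}\log n)$ where (1.5) loses $2.06$.

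The closest work on the upper bound concerns the expected maximum of a likelihood ratio, whose logarithm is the minimax regret of Shtarkov (1987). Grünwald and Mehta (2019) bound it by metric entropy. In Gaussian models Mourtada (2023) determines it up to universal factors. For functions of bounded variation such estimates lead to the order $n^{1/3}$, but not to its coefficient. The Gaussian problem for monotone functions has an exact solution through the intrinsic volumes found by Gao and Vitale (2001). The minimizer in (1.2) is a taut string (see Davies and Kovac (2004)), and the typical energy of the Brownian taut string was studied by Lifshits and Setterqvist (2015). We need an exponential moment, for which Proposition 1 gives an exact formula.

The lower bound adapts a Gaussian argument, which combines the shift inequality of Borell (1977) with a small ball estimate; compare Kuelbs and Li (1994). The constant $\pi$ is the one in the lower tail of the limit law of Kuiper (1960).

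We next allow unbounded weights. In Theorem 3 and Corollary 1, $F$ is uniform on $(0,1)$ and all df's are concentrated on $(0,1)$. Other continuous $F$ reduce to this case by composition. Put

$$d_\psi(G,H)=\sup_{0<t<1}|G(t)-H(t)|\psi(t),\qquad D_m=\{G:d_{\psi_2}(G,F)\le m\},$$

and $D^*=\bigcup_mD_m$. We use two facts from GS (their Theorem 1, Remark 2 and proof of Theorem 2). For each $c<\infty$ and all sufficiently large $m$,

$$\{G:K(G,F)\le c\}\subset D_m,\qquad\limsup n^{-1}\log P(\hat F_n\notin D_m)<-c.\tag{1.10}$$

Let $\mathscr L_\psi$ be the class of $T:D^*\to\mathbb R$ with $|T(G)-T(H)|\le d_\psi(G,H)$ and $\sup_G[T(G)-K(G,F)]<\infty$. Put

$$R_n(T)=\log Ee^{nT(\hat F_n)}-n\sup_G[T(G)-K(G,F)].$$

**THEOREM 3.** *Let $\psi$ be positive and continuous on $(0,1)$, symmetric about $\frac12$, and nonincreasing on $(0,\frac12]$.*

(i) *If $\int_0^1e^\psi dt<\infty$, there is a constant $C=C(\psi)$ such that for all integers $n,M\ge1$*

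$$\sup_{T\in\mathscr L_\psi}|R_n(T)|\le C\Big\{M+n\int_0^1e^{\psi}\min(1,\psi_2^2/M^2)\,dt\Big\}.\tag{1.11}$$

*The left side is therefore $o(n)$, and it is $O(n^{1/3})$ if $\int_0^1\psi_2^2e^\psi dt<\infty$.*

(ii) *If $\int_0^1e^\psi dt=\infty$, some $T\in\mathscr L_\psi$ has $R_n(T)=\infty$ for all $n$.*

**REMARK 3.** For $\psi=\lambda\psi_2$ the worst remainder has exact order $n^{1/3}$ when $0<\lambda<1$, the order being attained by the functionals $T^+$ constructed in Section 4. It is infinite when $\lambda\ge1$. So the weight of GS is critical even as to its coefficient. We do not claim that integrability of $\psi_2^2e^\psi$ is necessary for the order $n^{1/3}$.

The following is a quantitative form of Theorem 2 of GS.

**COROLLARY 1.** *Let $T:D^*\to\mathbb R$. Suppose that for all $m,\lambda>0$ there is a $c>0$ such that*

$$|T(G)-T(H)|\le d_{c+\lambda\psi_2}(G,H)\quad\text{for }G,H\in D_m.\tag{1.12}$$

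*If $I$ is finite near $a$ and differentiable at $a$, then $r_n(a)=O(n^{1/3})$.*

The constant $\kappa$ comes from an identity that does not depend on the rest of the paper, so we prove it here. Let $(\Delta_1,\dots,\Delta_n)$ be uniformly distributed on the unit simplex. For $h\in\mathbb R^n$ and $\rho>0$ put

$$\ell(h)=\sum_{i=1}^nh_i-n\log\sum_{i=1}^n\Delta_ie^{h_i},\qquad \mathrm{TV}(h)=\sum_{i=2}^n|h_i-h_{i-1}|,$$

$$Z_n(\rho)=E\exp\sup_h\{\ell(h)-\rho\,\mathrm{TV}(h)\}.$$

Let $\zeta,\zeta_1,\zeta_2,\dots$ be iid, with $1-\zeta$ standard exponential. Write $[y]$ for the point of $[-\rho,\rho]$ nearest to $y$, and put

$$u(y)=\max(1,|y|/\rho),\qquad Y_1=\zeta_1,\qquad Y_{i+1}=[Y_i]+\zeta_{i+1}.$$

Finally let $b_n=n^ne^{-n}/n!$, so that $e^{-1/(12n)}\le(2\pi n)^{1/2}b_n\le1$.

**PROPOSITION 1.** *Let $n\ge2$.*

(i) *For all $\rho>0$,*

$$Z_n(\rho)=\frac1{2nb_n}\,E\Big[|Y_n|\prod_{i=1}^{n-1}u(Y_i)\Big].\tag{1.13}$$

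(ii) *For $\rho>z$,*

$$Z_n(\rho)\le\frac{\rho}{2nb_n\cosh z}\exp\Big\{\frac{nz^2}{2\rho(\rho-z)}\Big\}.\tag{1.14}$$

(iii) *For each $r>0$, $n^{-1/3}\log Z_n(rn^{1/3})\to z^2/(2r^2)$ as $n\to\infty$.*

**PROOF.** (i) Write $\Delta_i=e^{x_i}/\sum_je^{x_j}$, where $x$ is taken modulo constant vectors. Let $dx$ be Lebesgue measure in the coordinates $x_i-x_1$, $i\ge2$. It is invariant under translations and under permutations of the $x_i$. The density of $x$ is the log-concave function $q(x)=(n-1)!\prod\Delta_i$. With $f(t)=\exp(t-e^t)$, direct calculation gives

$$e^{\ell(h)}=\frac{q(x+h)}{q(x)},\qquad q(x)=\frac1{nb_n}\max_t\prod_{i=1}^nf(x_i+t).\tag{1.15}$$

Fix $x_1=0$, and define $U_1=\log f$ and

$$\bar U_i(t)=\sup_s\{U_i(s)-\rho|t-s|\},\qquad U_{i+1}(t)=\bar U_i(t)+\log f(x_{i+1}+t).$$

(Johnson (2013) uses this recursion to compute total variation estimates.) By (1.15),

$$nb_nZ_n(\rho)=\int\exp(\max_tU_n(t))\,dx_2\cdots dx_n.\tag{a}$$

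By induction, $U_i$ is concave, continuously differentiable, and tends to $-\infty$ at both ends of the line. The function $\bar U_i$ agrees with $U_i$ on the interval where $|U_i'|\le\rho$ and follows the tangents outside it. Thus $\bar U_i'=[U_i']$.

We claim that for every Borel function $\varphi\ge0$

$$\int e^{\bar U_i}\varphi(\bar U_i')\,dt=\int e^{U_i}\,u(U_i')\,\varphi([U_i'])\,dt.\tag{b}$$

The integrands agree where $|U_i'|\le\rho$. On a half-line $(t_0,\infty)$ with $U_i'(t_0)=-\rho$, the left integral is $\varphi(-\rho)e^{U_i(t_0)}/\rho$. So is the right one, because $\int_{t_0}^\infty e^{U_i}|U_i'|\,dt=e^{U_i(t_0)}$. The left half-line, if present, is treated in the same way. This proves (b).

Put $\nu_i(\varphi)=\int e^{U_i}\varphi(U_i')\,dt\,dx_2\cdots dx_i$. Under the density $f$, the score $(\log f)'(t)=1-e^t$ has the law of $\zeta$. Hence $\nu_1(\varphi)=E\varphi(Y_1)$. Integrating first over $x_{i+1}$ and then using (b), we find

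$$\nu_{i+1}(\varphi)=\nu_i(\tilde\varphi),\qquad\text{where }\tilde\varphi(y)=u(y)E\varphi([y]+\zeta).$$

Therefore $\nu_n(\varphi)=E[\varphi(Y_n)\prod_{i<n}u(Y_i)]$. Since $\int e^{U_n}|U_n'|\,dt=2\exp(\max U_n)$, the choice $\varphi(y)=|y|$ and (a) give (1.13).

(ii) By (1.3), the function $t^{-1}\cosh t$ decreases on $(0,z]$ and increases on $[z,\infty)$. Let $s=z/\rho<1$ and $\chi(y)=\cosh sy$. Then for all real $y$

$$u(y)\chi([y])\le\chi(y),\qquad |y|\le\rho\chi(y)/\cosh z.$$

Also $Ee^{\pm s\zeta}=e^{\pm s}/(1\pm s)\le\Lambda$, where $\Lambda=\exp\{s^2/(2(1-s))\}$. So $E\chi(y+\zeta)\le\Lambda\chi(y)$. Applying these bounds $n$ times in (1.13) gives (1.14).

(iii) The upper bound follows from (ii). For the lower bound take $0<z'<z$, $s=z'/\rho$ and $\chi(y)=\cosh sy$. Now $u(y)\chi([y])\ge\chi(y)$ for $|y|\le\rho z/z'$. Hence, uniformly in $|y|\le\rho$, as $\rho\to\infty$,

$$E\,u(y+\zeta)\chi([y+\zeta])\ge E\{\chi(y+\zeta);\,|\zeta|\le\rho(z/z'-1)\}\ge(1+s^2/2-O(\rho^{-3}))\chi(y).$$

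For the last factor in (1.13) we use $E|y+\zeta|\ge\log2\ge\chi(y)\log 2/\cosh z$ for $|y|\le\rho$. With $\rho=rn^{1/3}$ this gives $\log Z_n(\rho)\ge ns^2/2-O(\log n)$. Let $z'\uparrow z$. □

## 2. Applications to tests of fit

Let $\delta_n=2n^{-1/2}+4/n$ and $S_n=S_n(\delta_n)$. Theorem 1 allows $S_n$ to play the part of the multinomial likelihood ratio statistic without any grouping of the data.

**COROLLARY 2.** *Let the null df $F$ be arbitrary, and put $p_n=2.06e^{-S_n}$.*

(i) *Under $F$, $P(p_n\le\alpha)\le\alpha$ for all $n$ and $\alpha>0$.*

(ii) *Let a test of level $\alpha$ reject when $\hat F_n\in\Omega$. If $\Omega$ contains every empirical df of size $n$ within $d$-distance $2\delta_n$ of the observed one, then $p_n\le7.1\alpha$.*

(iii) *Under any df $G$, $S_n/n\to K(G,F)$ a.s., and the exact Bahadur slope of $S_n$ has the largest possible value $2K(G,F)$.*

(iv) *Under alternatives $G_n$ with $n^{1/2}d(G_n,F)\to\infty$, $p_n\to0$ in probability.*

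**REMARK 4.** Tests with optimal exponents are not new. Tusnády (1977) obtained them from refining partitions, and Zeitouni and Gutman (1991) minimized $K$ over a fixed neighborhood of the empirical measure. Theorem 1 supplies the radius of order $n^{-1/2}$ and the constants in (i) and (ii), which hold for every sample size and every level.

The next result gives the coefficient of the minimax regret for a nonparametric class of densities.

**COROLLARY 3.** *Let $\xi_1,\dots,\xi_n$ be iid uniform on the circle $\mathbb R/\mathbb Z$. For $v>0$ let $\mathscr G_v$ be the class of densities $g$ for which $\log g$ has total variation at most $v$ around the circle. Then*

$$\log E\sup_{g\in\mathscr G_v}\prod_{i=1}^ng(\xi_i)\sim\tfrac32(zv)^{2/3}n^{1/3}\quad\text{as }n\to\infty.$$

**EXAMPLE 1.** The Anderson-Darling functional $T(G)=\int_0^1(G(t)-t)^2[t(1-t)]^{-1}dt$ satisfies, for $G,H\in D_m$,

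$$|T(G)-T(H)|\le2m\,d_{c+\lambda\psi_2}(G,H)\int_0^1\frac{dt}{t(1-t)\psi_2(t)(c+\lambda\psi_2(t))}.$$

The integral is finite and tends to zero as $c\to\infty$. So (1.12) holds, and the remainder in Corollary 2 of GS is $O(n^{1/3})$ wherever $I$ is differentiable. For a particular smooth functional such as this, the true order may be smaller.

## 3. Applications to linear combinations of order statistics

Let $F$ be continuous, let $J$ be bounded and measurable on $(0,1)$, and let $T(G)=\int_0^1J(s)G^{-1}(s)\,ds$ whenever the integral exists. No smoothness or sign condition is placed on $J$. Put

$$J_m(t)=\sup\{|J(s)|:|s-t|<m/\psi_2(t)\}.$$

**COROLLARY 4.** *Suppose that $\int_0^1|JF^{-1}|\,ds<\infty$ and that*

$$\int_{\{0<F<1\}}\frac{J_m(F(x))}{\psi_2(F(x))}\,dx<\infty\quad\text{for every }m>0.\tag{3.1}$$

*If $I$ is finite near $a$ and differentiable at $a$, then $r_n(a)=O(n^{1/3})$.*

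**EXAMPLE 2.** For the standard normal df, $\psi_2(F(x))\sim x^2/2$ as $|x|\to\infty$, so every bounded $J$ satisfies (3.1). For the logistic df, $\psi_2(F(x))\sim|x|$, and (3.1) holds if $|J(s)|\le C[s(1-s)]^\alpha$ for some $\alpha>0$. This includes the score $s(1-s)$ in Example 3 of GS.

## 4. Proofs

We may take $F$ uniform in Theorem 1. To see this, represent $\hat F_n$ as $\hat\Gamma_n\circ F$, where $\hat\Gamma_n$ is a uniform empirical df. Composition with $F$ increases neither $d$ nor $K$. Conversely, a df with density $g$ relative to $F$ equals $\bar G\circ F$, where $\bar G$ has Lebesgue density $g\circ F^{-1}$ and the same Kullback-Leibler number. For continuous $F$, composition preserves $d$, so the constructions for Theorem 2(ii) transfer as well.

Let $\xi_{(1)}<\dots<\xi_{(n)}$ be the uniform order statistics. If $G$ is a continuous df on $(0,1)$ and $y_i=nG(\xi_{(i)})-i$, then

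$$n\,d(G,\hat F_n)=1+\max y_i-\min y_i.\tag{4.1}$$

The sample divides the circle $\mathbb R/\mathbb Z$ into $n$ arcs. Let $\Delta_i$ be the length of the arc that starts at $\xi_{(i)}$. These lengths have density $n\Delta_n$ relative to the uniform law on the simplex, and the cyclic shifts of this density average to 1. So *the law of any cyclically invariant function of the arc lengths may be computed with $(\Delta_i)$ uniform on the simplex.* We read indices cyclically, and write

$$\mathrm{TV}^\circ(h)=\mathrm{TV}(h)+|h_1-h_n|,\qquad V_n=d(\hat F_n,F).$$

**LEMMA 1.** *For uniform $F$, $n\ge2$ and $w>0$,*

$$P(nV_n\le w+1)\ge\frac1{wb_n}\exp\Big\{-\frac{\pi^2n}{2w^2}\Big\},\tag{4.2}$$

$$P(nV_n\le w)\le\frac{(w+2)^2}{b_n}\exp\Big\{-\frac{\pi^2(n-1)}{2(w+2)^2}\Big\}.\tag{4.3}$$

**PROOF.** Let $k(x,y)=e^{-1}1\{y\le x+1\}$ on $[0,w]^2$, with iterates $k_n$. The numbers $i-n\xi_{(i)}$ have cyclic increments $1-n\Delta_i$ and range $nV_n-1$. Under the uniform law on the simplex, the first $n-1$ increments have the constant density $e^{-n}/b_n$. A cycle with these increments fits into $[0,w]$ for a set of starting points of length $(w+1-nV_n)^+$. Hence

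$$\tau\equiv\int_0^wk_n(x,x)\,dx=b_nE(w+1-nV_n)^+.\tag{a}$$

For $A>1$ put $\omega=\pi/A$, $\beta=\omega\cot\omega$, $\Psi(x)=e^{\beta x}\sin\omega x$, and

$$\chi(x)=\Psi'(x)=\frac{\omega}{\sin\omega}e^{\beta x}\sin(\omega(x+1)),\qquad\mu=e^{\beta-1}\frac{\sin\omega}{\omega}.$$

Then

$$(k\chi)(x)=e^{-1}\Psi((x+1)\wedge w),\qquad e^{-1}\Psi(x+1)=\mu\chi(x).\tag{b}$$

The series for the cotangent and for the logarithm of the sine give $-\log\mu=\sum_{j\ge1}c_jA^{-2j}$, where $c_j=(2+1/j)\sum_{l\ge1}l^{-2j}$. Since $0<c_j\le c_1=\pi^2/2$,

$$\pi^2/(2A^2)\le-\log\mu\le\pi^2/(2(A^2-1)).\tag{c}$$

First take $A=w+1$. Then $\chi>0$ on $[0,w)$ and $\Psi$ decreases on $[w,w+1]$. By (b), $k_n\chi\ge\mu^n\chi$. The function $k_n\chi$ is nondecreasing, hence positive on $[0,w]$, and

$$p(x,y)=k_n(x,y)\chi(y)/(k_n\chi)(x)$$

is a continuous transition density. We have $k(x,y)k(x',y')\ge k(x,y')k(x',y)$ for $x<x'$ and $y<y'$. This property is preserved by composition (Karlin (1968)). Thus $p$ has monotone likelihood ratio, and $P_x(y)=\int_0^yp(x,t)\,dt$ is nonincreasing in $x$. For any partition $0=x_0<\dots<x_m=w$,

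$$1=\sum_j[P_{x_{j+1}}(x_{j+1})-P_{x_j}(x_j)]\le\sum_j\int_{x_j}^{x_{j+1}}p(x_j,t)\,dt.$$

Refining the partition gives $1\le\int p(x,x)\,dx\le\mu^{-n}\tau$. Since $nV_n\ge1$, (a) gives $\tau\le b_nwP(nV_n\le w+1)$. Now (4.2) follows from (c).

Next take $A=w+2$. Then $\Psi$ increases on $[0,w+1]$, so $k\chi\le\mu\chi$. Also $0\le\beta\le1$, and $\sin(\omega(y+1))\ge\sin\omega$ on $[0,w]$. It follows that $k(y,x)\le\chi(y)/(\chi(x)\sin\omega)$, and therefore

$$k_n(x,x)\le\mu^{n-1}/\sin\omega\le(w+2)\mu^{n-1}.$$

By (a), $\tau\ge b_nP(nV_n\le w)$. With (c) this proves (4.3). □

**PROOF OF THEOREM 1.** Since $d\le1$, the assertions are trivial if $\delta\ge1$. Assume $\delta<1$, so that $n\ge5$.

A df as in (4.1) gives mass $m_i/n$ to the $i$th arc, where $m_i=1+y_{i+1}-y_i$. Given these masses, $nK(G,F)$ is least when the density is constant on each arc. The least value is

$$\sum m_i\log\frac{m_i}{n\Delta_i}=\sup_h\Big\{\sum m_ih_i-n\log\sum\Delta_ie^{h_i}\Big\},$$

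and the supremum is infinite if some $m_i<0$. Adding a constant to $y$ does not change the $m_i$. So for $\rho\ge0$

$$\begin{aligned}S_n\Big(\frac{1+2\rho}n\Big)&=\min_{y\in[-\rho,\rho]^n}\sup_h\Big\{\ell(h)+\sum y_i(h_{i-1}-h_i)\Big\}\\&=\sup_h\{\ell(h)-\rho\,\mathrm{TV}^\circ(h)\}.\end{aligned}\tag{4.4}$$

The minimax theorem (Sion (1958)) applies because the expression is continuous, concave in $h$, and affine in $y$ on a compact convex set.

Take $\rho=n\epsilon/2+z$, so that $1+2\rho\le n\delta$. The right side of (4.4) is cyclically invariant, and $\mathrm{TV}^\circ\ge\mathrm{TV}$. Since $\cosh z>1.81$, (1.14) gives

$$Ee^{S_n(\delta)}\le Z_n(\rho)\le0.71\,\rho n^{-1/2}\exp\{\kappa^2/(2n\epsilon^2)\}.$$

Here $\rho n^{-1/2}\le1.4$. For $n\ge9$ this follows from $\rho\le n^{1/2}+1.2$, and for $n\le8$ from $\rho<(n-1)/2$. This proves (1.4). If $\hat F_n\in\Omega$, then $S_n(\delta)\ge nK(\Omega^\delta,F)$, so Markov's inequality gives (1.5).

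For (1.6), let $G\in\Omega$ have density $g$ and $K(G,F)<\infty$. Let $B$ be the event $d(\hat F_n,G)\le\delta$. Under $G$ the variables $G(X_i)$ are iid uniform, and $B$ is unchanged when they are all rotated by the same amount modulo 1. Hence *each $X_i$ still has df $G$ conditionally on $B$*. By Jensen's inequality,

$$P_F(B)\ge P_G(B)\,E_G\Big[\exp\Big\{-\sum\log g(X_i)\Big\}\Bigm|B\Big]\ge P(V_n\le\delta)\,e^{-nK(G,F)}.$$

Apply (4.2) with $w=n\epsilon$, noting that $wb_n\le2/(2\pi)^{1/2}<1$, and take the supremum over $G$. □

**PROOF OF THEOREM 2(i).** We have $(\Omega_a)^\delta\subset\Omega_{a-L\delta}$ and $(\Omega_{a+L\delta})^\delta\subset\Omega_a$. Apply Theorem 1 with $\epsilon=rn^{-2/3}$. Since $I$ is differentiable at $a$,

$$-\lambda r-\frac{\pi^2}{2r^2}-o(1)\le n^{-1/3}r_n(a)\le\lambda r+\frac{\kappa^2}{2r^2}+o(1).$$

Now use $\inf_{r>0}\{\lambda r+c^2/(2r^2)\}=\frac32(c\lambda)^{2/3}$. □

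For part (ii) we must restore the term $|h_1-h_n|$ and pass from exponential moments to probabilities. For compact $A\subset\mathbb R^n$ let

$$W(A)=E\sup_{h\in A}e^{\ell(h)}=\int\sup_{h\in A}q(x+h)\,dx,$$

with $(\Delta_i)$ uniform on the simplex.

**LEMMA 2.** *Let $v,\eta>0$. There are compact sets $C_n\subset\mathbb R^n$, whose elements satisfy $\mathrm{TV}^\circ(h)\le v+2\eta$ and $\max h_i-\min h_i\le2\eta$, such that*

$$\liminf n^{-1/3}\log W(C_n)\ge\tfrac32(zv)^{2/3}.$$

**PROOF.** We first prove the inequality for $B_v=\{h:h_1=0,\ \mathrm{TV}(h)\le v\}$. For all $\rho,\rho',t>0$,

$$Z_n(\rho)\le\rho\int_0^\infty e^{-\rho t}W(B_t)\,dt,\qquad W(B_t)\le e^{\rho't}Z_n(\rho').\tag{a}$$

Fix $0<v_1<v_0<v$. Let $\sigma(r)=z^2/(2r^2)$, choose $r$ with $\sigma'(r)=-v_0$, and put $\rho=rn^{1/3}$ and $\rho'=r'n^{1/3}$.

By Proposition 1(iii), the part of the integral in (a) over $t>v$ has exponent, on the scale $n^{1/3}$, at most $\sigma(r')+(r'-r)v$ for any $r'<r$. The part over $t<v_1$ has exponent at most $\sigma(r')+(r'-r)v_1$ for any $r'>r$. In each case the bound is less than $\sigma(r)$ when $r'$ is close to $r$. Thus $e^{-\rho v_1}W(B_v)\ge Z_n(\rho)/2$ for large $n$. Letting $v_1,v_0\uparrow v$ gives

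$$\liminf n^{-1/3}\log W(B_v)\ge\tfrac32(zv)^{2/3}.\tag{b}$$

Each $h\in B_v$ is the difference of two nondecreasing sequences with values in $[0,v]$. Rounding these down to multiples of $\eta$ shows that $B_v$ is covered by at most $(n+1)^{2v/\eta}$ closed cubes of side $2\eta$. Since $W$ is subadditive, (b) also holds for the intersection $A=A_n$ of $B_v$ with a suitable cube.

The Prékopa-Leindler inequality (Prékopa (1973)) states that $\int f_0\ge\prod_{j=1}^m(\int f_j)^{1/m}$ if the nonnegative measurable functions $f_j$ satisfy $f_0(m^{-1}\sum x_j)\ge\prod f_j(x_j)^{1/m}$ for all $x_1,\dots,x_m$. As $q$ is log-concave, it gives

$$W\Big(m^{-1}\sum_{j=1}^mA^{(j)}\Big)\ge\prod_{j=1}^mW(A^{(j)})^{1/m}\tag{c}$$

for Minkowski averages of compact sets. Also, $W$ is invariant under permutations of the coordinates.

Let $A'$ be the average of $A$ and its image under reversal of the coordinates. Its elements have $\mathrm{TV}\le v$ and lie within $\eta$, coordinatewise, of a fixed vector whose first and last coordinates agree. So they have $\mathrm{TV}^\circ\le v+2\eta$. Let $C_n$ be the average of the $n$ cyclic shifts of $A'$. Its elements obey the same bound on $\mathrm{TV}^\circ$ and lie within $\eta$ of a constant vector. By (c), $W(C_n)\ge W(A)$. □

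**PROOF OF THEOREM 2(ii).** Fix $\theta\in(0,\lambda/2)$ and put $p_0=e^\theta/(1+e^\theta)$. For $\frac12\le p\le p_0$ let $G_p$ have the density $g_p$ equal to $2p$ on $(0,\frac12]$ and to $2(1-p)$ on $(\frac12,1)$. Define

$$T^+(H)=\inf_G\{K(G,F)+\lambda d(G,H)\},\qquad T^-(H)=\max_{1/2\le p\le p_0}\{K(G_p,F)-\lambda d(G_p,H)\}.$$

Both have Lipschitz constant $\lambda$. For each df $H$ on $(0,1)$,

$$K(G_p,F)-\theta d(G_p,H)\le\int\log g_p\,dH\le K(H,F).\tag{a}$$

It follows that $T^\pm(H)\le K(H,F)$, with equality when $H=G_p$. So both functionals have $I(a)=a$ on $[0,K(G_{p_0},F)]$. Let

$$a_0=\min\{K(G_{p_0},F),\ \tfrac1{10},\ \tfrac14\log(1+\tfrac38(\cosh\theta-1))\},$$

and fix $a\in(0,a_0)$.

*The functional $T^-$.* Restricting $p$ to a grid of mesh $1/n$ changes $nT^-$ by $O(1)$. By (a) and a change of measure,

$$Ee^{nT^-(\hat F_n)}\le C\sum_pE\Big[e^{-n(\lambda-\theta)d(G_p,\hat F_n)}\prod_ig_p(X_i)\Big]\le C'n\,Ee^{-(\lambda-\theta)nV_n}.$$

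Split the last expectation over the events $w-1<nV_n\le w$, for $w=1,\dots,n$, and use (4.3). This bounds it by a power of $n$ times $\exp\{-\frac32(\pi(\lambda-\theta))^{2/3}(n-1)^{1/3}\}$. Markov's inequality now gives (1.9) when $\theta$ is small.

*The functional $T^+$.* By (4.1) and (4.4),

$$nT^+(\hat F_n)\ge N\equiv\sup\{\ell(h):\mathrm{TV}^\circ(h)\le2\lambda\}.$$

Since $N$ is cyclically invariant, we may regard it as a function $N(x)$ under the density $q$. Take $C_n$ from Lemma 2 with $v=2\lambda-4\theta$ and $\eta=\min(\theta,a/2)$. Put $Q(x)=\sup_{h\in C_n}q(x+h)$. Because $|\ell(h)|\le n(\max h_i-\min h_i)$,

$$|\log Q(x)-\log q(x)|\le na.\tag{b}$$

Let $\iota$ be the indicator vector of the first $\lfloor n/2\rfloor$ coordinates, and let $\Sigma=\sum_{i\le n/2}\Delta_i$. For $|s|\le\theta$ put

$$\varphi_x(s)=\log\frac{Q(x)}{q(x-s\iota)}=\varphi_x(0)+s\lfloor n/2\rfloor+n\log(1-\Sigma+\Sigma e^{-s}).$$

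Every element of $C_n+s\iota$ has $\mathrm{TV}^\circ\le2\lambda$. Hence $N(x-s\iota)\ge\varphi_x(s)$.

On the set $B=\{x:\frac14\le\Sigma\le\frac34\}$ we have

$$\varphi_x(\theta)+\varphi_x(-\theta)-2\varphi_x(0)=n\log\{1+2\Sigma(1-\Sigma)(\cosh\theta-1)\}\ge4na_0.$$

By (b), $\varphi_x(0)\le na$, while one of $\varphi_x(\pm\theta)$ is at least $2na_0-na$. This exceeds $na+1$ for large $n$. Since $|\varphi_x'|\le n$, the set of $s\in[-\theta,\theta]$ with $na\le\varphi_x(s)\le na+1$ has length at least $1/n$. Translation invariance of $dx$ and Fubini's theorem give

$$2\theta P(N\ge na)=\int\!\!\int_{-\theta}^\theta q(x-s\iota)\,1\{N(x-s\iota)\ge na\}\,ds\,dx\ge\frac{e^{-na-1}}n\int_BQ\,dx.$$

The variable $\Sigma$ has the law of the $\lfloor n/2\rfloor$th order statistic of $n-1$ uniforms. Hoeffding's bound for binomial tails gives $\int_{B^c}q\le e^{-n/10}$ for large $n$. By (b), $\int_BQ\ge W(C_n)-1$. Lemma 2 now yields

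$$\liminf n^{-1/3}r_n(a)\ge\tfrac32(\kappa(\lambda-2\theta))^{2/3},$$

which gives (1.8) when $\theta$ is small. □

**PROOF OF THEOREM 3.** (i) Constants $C$ depend only on $\psi$. Put

$$\phi=e^{\psi+c},\qquad c=2+\psi(\tfrac14)+\int_0^1\psi\,dt.$$

For $1\le j\le M$ let $A_j=(2^{-j-1},2^{-j}]$, and let $A_{-j}$ be its mirror image about $\frac12$. Call these the inner blocks, and let $A_0$ be the rest of $(0,1)$. Put $\beta_j=\int_{A_j}\phi\,dt$, and $w_j=M/|j|$ for $j\ne0$.

By monotonicity $te^{\psi(t)}\le\int e^\psi$ for $t\le\frac12$. So $\psi\le C|j|$ on $A_j$, and

$$(w_j+5)\psi\le CM\quad\text{on }A_j,\ j\ne0.\tag{a}$$

It suffices to bound $|R_n(T)|$ by a multiple of

$$\Theta=M+n\beta_0+\sum_{j\ne0}\{n\beta_j/w_j^2+\log(1+n\beta_j)\}.$$

Indeed, $\log(1+x)\le x/w_j^2+2\log w_j$ and $\sum_{j=1}^M\log w_j\le M$. Also $\psi_2\ge|j|\log2$ on an inner block $A_j$, and $\psi_2\ge M\log2$ on $A_0$. So $\Theta$ is bounded by the right side of (1.11).

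We apply Theorem 1 within an inner block containing $n_j\ge1$ points, with $\epsilon=\min(w_j/n_j,2n_j^{-1/2})$. The radius is then at most $(w_j+4)/n_j$, and both correction factors are at most

$$\exp(C+Cn_j/w_j^2).\tag{b}$$

*Upper bound.* Let $n_j$ be the number of observations in $A_j$. Call a block *kept* if it is inner and $n_j\le en\beta_j$. Let $n'$ be the number of observations in kept blocks. In each nonempty kept block, let $G_j$ be the minimizer in (1.2), relative to the uniform law on $A_j$ and with radius $(w_j+4)/n_j$. Let $S_{(j)}$ be the corresponding value of (1.2). Define $G$ by

$$nG=\sum_{\text{kept}}n_jG_j+(n-n')F.$$

Convexity of $K$ gives

$$nK(G,F)\le\sum_{\text{kept}}\{S_{(j)}+n_j\log(n_j/(n'|A_j|))\}.$$

A point mass at $t$ is within $d_\psi$-distance $\psi(t)+\int\psi\le\log\phi(t)$ of $F$. So (a) gives

$$n\,d_\psi(G,\hat F_n)\le CM+\sum_{X_i\text{ not in a kept block}}\log\phi(X_i).$$

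The Lipschitz property implies $e^{R_n(T)}\le E\exp\{nK(G,F)+nd_\psi(G,\hat F_n)\}$. Condition on the counts, which are multinomial, and use

$$n!\le n'!\,n^{n-n'},\qquad n'!\prod_{\text{kept}}\frac{(n_j/n')^{n_j}}{n_j!}\le1.$$

By (1.4) and (b), one vector of counts contributes at most

$$e^{CM}\prod_{\text{kept}}\exp(C+Cn_j/w_j^2)\prod_{\text{not kept}}\frac{(n\beta_j)^{n_j}}{n_j!}.$$

Now sum over the counts separately in each block. Since $\sum_{l>e\mu}\mu^l/l!\le e^{-e\mu}\sum_l(e\mu)^l/l!=1$, we obtain

$$e^{R_n(T)}\le e^{CM+n\beta_0}\prod_{j\ne0}\big[1+(1+en\beta_j)\exp(C+Cn\beta_j/w_j^2)\big]\le e^{C\Theta}.$$

*Lower bound.* Let $G$ have density $g$ and $K(G,F)<\infty$. Remove its mass on $B=A_0\cup\{g>\phi\}$ and spread that mass uniformly over $(\frac14,\frac34)$. Call the result $H$. By convexity and the triangle inequality,

$$K(H,F)\le\int_{B^c}g\log g+2\int_Bg,\qquad d_\psi(G,H)\le\int_B(\psi+\psi(\tfrac14))g.$$

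Hence

$$K(H,F)+d_\psi(G,H)-K(G,F)\le\int_Bg\log(\phi/g)\le\beta_0.\tag{c}$$

The density of $H$ vanishes on $A_0$ and is at most $2\phi$. So $\mu_j\equiv nH(A_j)\le2n\beta_j$.

Let $U$ be uniform on $(0,1)$, and let $n_j$ be the increment of $\lfloor nH(t)+U\rfloor$ over the inner block $A_j$. Then $En_j=\mu_j$ and $|n_j-\mu_j|<1$. Let $B_U$ be the event that the block counts are the $n_j$ and that, in each nonempty block, the empirical df is within $d$-distance $(w_j+4)/n_j$ of $H(\cdot\mid A_j)$. Let $\nu$ be the mixture over $U$ of the laws $H^n(\cdot\mid B_U)$.

By the rotation argument in the proof of (1.6), $E_\nu\hat F_n=H$. On $B_U$ we have $n|\hat F_n-H|\le w_j+5$ on each inner block $A_j$, and $\hat F_n=H$ on $A_0$. Thus $n\,d_\psi(\hat F_n,H)\le CM$ by (a).

The multinomial probability of the counts is at least $\prod\pi_j$, where $\pi_j=e^{-\mu_j}\mu_j^{n_j}/n_j!$. We have $E(-\log\pi_j)\le2+\log(1+\mu_j)$. For $\mu_j<1$ this holds because the expectation equals $\mu_j\log(e/\mu_j)$, and for $\mu_j\ge1$ it follows from Stirling's formula. Convexity, (1.6) and (b) give

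$$K(\nu,H^n)\le E[-\log H^n(B_U)]\le C\Theta.$$

Since $E_\nu\hat F_n=H$, we have $K(\nu,F^n)=K(\nu,H^n)+nK(H,F)$. Jensen's inequality and (c) yield

$$\log Ee^{nT(\hat F_n)}\ge nE_\nu T(\hat F_n)-K(\nu,F^n)\ge n[T(G)-K(G,F)]-C\Theta.$$

This proves (1.11). The remaining assertions of (i) follow on taking $M=\lceil n^{1/3}\rceil$.

(ii) Put $\psi^*(t)=\min(\psi(t),\log(1/t))$ on $(0,\frac12]$. Then $\int_0^{1/2}e^{\psi^*}=\infty$. Indeed, either $\psi^*=\psi$ near zero, or there are arbitrarily small $t$ with $\int_0^te^{\psi^*}\ge te^{\psi^*(t)}=1$.

Let $T(G)=\sup_{t\le1/2}G(t)\psi^*(t)$. This functional is 1-Lipschitz for $d_\psi$, and $T(G)\le K(G,F)+\log2$. But $nT(\hat F_n)\ge\psi^*(X_1)$ when $X_1\le\frac12$, so $Ee^{nT(\hat F_n)}=\infty$. □

**PROOF OF COROLLARY 1.** As $I$ is nonnegative, monotone and differentiable at $a$, there are $\Lambda,\eta>0$ with $\Lambda\eta<1$ such that $|I(t)-I(a)|\le\Lambda|t-a|$ for all $t\le a+\eta$. Choose $m$ as in (1.10) for the level $I(a)+1$. Choose $\psi=c+\psi_2/(4\Lambda)$ as in (1.12).

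Replace $T(H)$ by $\inf_{G\in D_m}\{T(G)+d_\psi(G,H)\}$. This functional is 1-Lipschitz on $D^*$ and agrees with $T$ on $D_m$. The replacement leaves $I$ unchanged on $(-\infty,a+\eta]$. For large $n$ it changes the probability in (1.1) by at most $e^{-n(I(a)+1)}$.

For $0<t\le\eta$ put $T_1=\Lambda\min(T-a,0)$ and $T_2=2\Lambda\min(T-a-t,0)$. Theorem 3 applies to both, with the weight $2\Lambda c+\psi_2/2$. Since $K(G,F)\ge I(T(G))$, we have $\sup(T_1-K)\le-I(a)$. Also $\sup(T_2-K)\ge-I(a)-\Lambda t$. Therefore

$$P(T(\hat F_n)\ge a)\le Ee^{nT_1(\hat F_n)}\le e^{-nI(a)+Cn^{1/3}},\qquad Ee^{nT_2(\hat F_n)}\ge e^{-nI(a)-n\Lambda t-Cn^{1/3}}.$$

Finally, $e^{nT_2}\le1\{T\ge a\}+e^{-2n\Lambda t}e^{nT_1}$. The choice $n\Lambda t=2Cn^{1/3}+1$ gives the required lower bound. □

**PROOF OF COROLLARY 2.** Part (i) follows from (1.4) and Markov's inequality.

For (ii), let $G$ be within $\delta_n$ of the observed empirical df. Every empirical df within $\delta_n$ of $G$ lies in $\Omega$. So (1.6), applied to $\{G\}$, gives $e^{-nK(G,F)}\le3.44\alpha$. Take the supremum over $G$.

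For (iii), the Glivenko-Cantelli theorem and the weak lower semicontinuity of $K$ give $\liminf S_n/n\ge K(G,F)$ a.s. If $K(G,F)<\infty$ and $g=dG/dF$, then (1.4) gives $E_G[e^{S_n}/\prod g(X_i)]\le2.06$. By the Borel-Cantelli lemma, $S_n\le\sum\log g(X_i)+2\log n$ eventually. This proves the convergence. By (i) the slope is at least $2K(G,F)$, and no sequence of test statistics has a larger slope (Raghavachari (1970)).

For (iv), Pinsker's inequality $K\ge2d^2$ gives $S_n\ge2n[(d(\hat F_n,F)-\delta_n)^+]^2$. The result follows because $n^{1/2}d(\hat F_n,G_n)$ is bounded in probability. □

**PROOF OF COROLLARY 3.** Let $g\in\mathscr G_v$, $K(G,F)<\infty$ and $d(G,\hat F_n)\le\delta$. Integrate by parts around the circle, after centering $\hat F_n-G$ at its midrange. This gives

$$\int\log g\,d\hat F_n\le\int\log g\,dG+v\delta/2\le K(G,F)+v\delta/2.$$

Thus $\prod g(\xi_i)\le\exp\{S_n(\delta)+nv\delta/2\}$. The upper bound follows from (1.4) with the best $\epsilon$ of order $n^{-2/3}$.

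Conversely, the density proportional to $e^{h_i}$ on the $i$th arc, with the initial point included, has log likelihood $\ell(h)$. It belongs to $\mathscr G_v$ if $\mathrm{TV}^\circ(h)\le v$, and the supremum of $\ell(h)$ over such $h$ is cyclically invariant. Apply Lemma 2 with $v-2\eta$ in place of $v$, and let $\eta\downarrow0$. □

**PROOF OF COROLLARY 4.** For $G,H\in D_m$, Fubini's theorem gives

$$T(G\circ F)-T(H\circ F)=\int_{\{0<F<1\}}\int_{G(F(x))}^{H(F(x))}J(s)\,ds\,dx.$$

The double integral converges absolutely by (3.1). Taking $H$ uniform shows in particular that $T(G\circ F)$ is finite. The difference is bounded in absolute value by

$$d_{c+\lambda\psi_2}(G,H)\int_{\{0<F<1\}}\frac{J_m(F(x))}{c+\lambda\psi_2(F(x))}\,dx.$$

By dominated convergence the integral is at most 1 for large $c$. So Corollary 1 applies to $G\mapsto T(G\circ F)$. □
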